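# Learning Whittle's Policy for Restless Bandits: Can a Frequentist Be as Scalable as a Bayesian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a restless bandit with $n$ arms and unknown transitions, and measure regret against the Whittle index policy of the true model. Posterior sampling is known to run in polynomial time with a Bayesian regret of $\mathrm{poly}(n)\sqrt K$ over $K$ episodes. We prove that this guarantee has no frequentist counterpart. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has worst-case regret $\mathrm{poly}(n)K^{1-\varepsilon}$, for any $\varepsilon>0$. This holds for arms with 11 states, for any fixed discount factor, and under the promise that Whittle's policy is exactly optimal. Under the randomized exponential time hypothesis, either the regret or the running time must be exponential in $n$. We also prove hardness for the long-run average reward of ergodic arms.

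We then determine how much an efficient learner has to concede. The best additive loss per episode grows as $n^{1/2}$, and the best approximation factor grows as $n$. Both are attained in polynomial time, and neither exponent can be improved unless $\mathrm{NP}=\mathrm{RP}$.

## 1 Introduction

A restless bandit consists of $n$ small Markov decision processes that share an activation budget. The joint state space is exponential in $n$, and computing an optimal policy is PSPACE-hard [17]. The usual remedy is Whittle's policy [22], which computes an index for each state of each arm separately and activates the arms with the largest indices. When the transitions are unknown, this policy is a natural target for learning, since it is cheap to compute and the model has few parameters.

For Bayesian regret, this target can be reached. One samples each arm from its posterior and follows Whittle's policy for the sample. The running time and the Bayesian regret are both polynomial in $n$ [1,12]. To our knowledge, it was open whether an efficient algorithm can offer such a guarantee on every instance.

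In this paper, we show that none can, unless $\mathrm{NP}=\mathrm{RP}$ (Theorems 2 and 3). The obstacle is purely computational, because unlimited computation gives a regret of $\mathrm{poly}(n)\sqrt K$. It persists on instances that Whittle's policy solves exactly, where planning with a known model is easy. It comes from near-ties between indices. Differences too small to be observed can make Whittle's policy solve an NP-hard problem, and the learner must then solve that problem by itself.

One may hope to escape by weakening the benchmark. We settle the two usual ways of doing so. An efficient learner can come within $O(\sqrt n)$ of the benchmark in each episode, but not within $n^{1/2-\varepsilon}$ (Theorem 4). It can earn a fraction $1/n$ of the benchmark, but not a fraction $n^{\varepsilon-1}$ (Theorem 5).

**Related Work.** Jung and Tewari [12] bound the Bayesian regret of posterior sampling in episodic, partially observed restless bandits, against any fixed map from models to policies. Akbarzadeh and Mahajan [1] treat fully observed arms, the average reward and Whittle's policy.

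The known frequentist results give up either efficiency, generality or the benchmark. Optimistic algorithms on the joint model [15,16] need to plan in an exponentially large process. Restless-UCB [20] assumes birth–death chains and an offline solver. UCWhittle [19] measures regret through a Lagrangian relaxation. Xiong, Li and Singh [24] use a linear program whose policy becomes optimal as the number of arms grows. Recent work considers regret against the myopic policy [2] and the sample complexity of weakly coupled processes [23].

For rested bandits, Gast, Gaujal and Khun [6] give an efficient frequentist learner. They also show that indices computed from local confidence sets cannot be optimistic in the sense required by UCRL2. That result concerns one family of algorithms, whereas ours cover all efficient learners. We use their formulation with episodes of geometric length.

Computational gaps in reinforcement learning are known under linear function approximation [13]. From that work we take the idea of running a learner on a model that is easy to simulate and indistinguishable from one that hides a solution. Maximizing an expected maximum of independent variables is known to be NP-hard [8,14]. We prove the variant that we need, with bounded supports and an inverse-polynomial gap.

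## 2 Restless Bandit Problem

### 2.1 Definitions and Main Notations

A restless bandit $M$ has $n$ arms and a budget $1\le m<n$. Arm $i$ has at most $S$ states, a fixed initial state, rewards $r_i(x,a)\in[0,1]$ and a kernel $P_i(\cdot\mid x,a)$. The action $a$ is $1$ (active) or $0$ (passive).

At each step the decision maker sees all states, activates exactly $m$ arms and earns the sum of the rewards. The arms then move independently. They are *identical* if they share their states, rewards and kernel, although they may start in different states.

Let $\beta\in(0,1)$ be the discount factor and $H=1/(1-\beta)$. A policy $\pi$ may be randomized and depend on the history. Its value is
$$V^\pi_M=\mathbb E\Big[\sum_{t\ge0}\beta^t\sum_{i=1}^n r_i(X_{t,i},A_{t,i})\Big]\in[0,nH],$$
and $V^*_M=\max_\pi V^\pi_M$.

### 2.2 Whittle Index Policy

Consider one arm alone and charge $\lambda\in\mathbb R$ for each activation. Let $Q_\lambda$ be its optimal action-value function, and let $D(x,\lambda)=Q_\lambda(x,1)-Q_\lambda(x,0)$. The arm is *indexable* if, for each state $x$, there is a number such that $D(x,\cdot)$ is positive below it and negative above it. This number is the *index* of $x$. Indices can be computed in polynomial time [7].

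Whittle's policy activates the $m$ arms with the largest current indices, breaking ties by arm number. We write $W_M$ for its value. We call $M$ *Whittle-optimal* if it is indexable and Whittle's policy is optimal for every way of breaking ties.

In all our constructions passive rewards are zero, and "the reward of a state" means its active reward. If the action has no effect on the transition out of $x$, then $D(x,\lambda)=r(x,1)-\lambda$. The index of such a state is therefore its reward.

## 3 Online Learning and Regret

The learner knows everything except the kernels. It plays $K$ episodes, each starting from the initial state. After each step it observes the next state, and the episode ends with probability $1-\beta$. For $\alpha\in(0,1]$, define
$$\mathrm{Reg}_\alpha(K,M)=\alpha K\,W_M-\mathbb E[\text{total reward}],\qquad \mathrm{Reg}=\mathrm{Reg}_1 .$$
The Bayesian regret is the average of $\mathrm{Reg}(K,M)$ over a prior on $M$.

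A learner is *efficient* if it is a randomized algorithm whose time per step is polynomial in $n,S,H,K$, the bit length of its rational input, and the number of steps played so far.

**Problem 1.** Are there an efficient learner and constants $a,\varepsilon>0$ such that $\mathrm{Reg}(K,M)\le (nSH)^aK^{1-\varepsilon}$ for all $K$ and all indexable $M$?

We also consider a version without episodes. An arm is *$\zeta$-ergodic* if one of its states is reached in one step with probability at least $\zeta$, from every state and under both actions. Indices are then defined with the bias function of the average-reward problem. The regret over $T$ steps is $T$ times the long-run average reward of Whittle's policy, minus the learner's expected total reward. In the definition of efficiency, $1/\zeta$ and $T$ replace $H$ and $K$.

## 4 Learning Algorithms for Restless Bandits

We describe four learners against which our lower bounds should be read. They adapt known methods to our setting.

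Let $\tau=\lceil H\log(2n^2H^2K)\rceil$ and $\iota=\log(2^{S+1}nSK^2\tau)$. Call a step *recorded* if it is among the first $\tau$ steps of its episode. Let $\nu_k(i,x,a)$ count the recorded visits to $(i,x,a)$ before episode $k$, and let $\hat P$ be the corresponding empirical kernel, chosen arbitrarily for unvisited pairs. Set $b(\nu)=\min\{2,\sqrt{2\iota/\nu}\}$.

The confidence set $\mathcal C_k$ contains the models whose kernels, possibly time-dependent, satisfy
$$\|P'_{i,t}(\cdot\mid x,a)-\hat P_i(\cdot\mid x,a)\|_1\le b(\nu_k(i,x,a))\quad\text{for all }i,t,x,a.$$
Each learner chooses a model $M_k$ and a policy $\pi_k$ for episode $k$.

**Posterior sampling** [1,12]. Draw $M_k$ from the posterior and let $\pi_k$ be its Whittle policy. The prior is supported on indexable models. This learner is efficient when, for instance, the arms are independent under the prior and each has an explicit finite list of candidate kernels.

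**Joint optimism** [16]. Choose $M_k\in\mathcal C_k$ and $\pi_k$ to maximize $V^{\pi_k}_{M_k}$, ignoring the computational cost.

**Relaxed optimism** (compare [24]). Solve a linear program in variables $z_{i,t}(x,a,y)\ge0$ for $t<\tau$. These represent the probability that arm $i$ makes the transition $(x,a,y)$ at time $t$. Write $z_{i,t}(x,a)=\sum_yz_{i,t}(x,a,y)$. Maximize $\sum\beta^tz_{i,t}(x,a)r_i(x,a)$ subject to the initial conditions, flow conservation, and
$$\sum_y\big|z_{i,t}(x,a,y)-\hat P_i(y\mid x,a)z_{i,t}(x,a)\big|\le b(\nu_k(i,x,a))\,z_{i,t}(x,a),\qquad \sum_{i,x}z_{i,t}(x,1)=m .$$
The solution defines a model $M_k\in\mathcal C_k$ and a randomized Markov policy for each arm.

We execute these policies on virtual arms, as in [10]. Each arm requests an action according to its virtual state. We change as few requests as needed to meet the budget. The virtual state equals the real one until a request of that arm is changed, and is simulated in $M_k$ from then on. From time $\tau$ on, play arbitrarily.

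**Single-arm optimism.** Solve the same program without the budget constraint. Follow the policy of the arm that contributes most to the objective, and use the other arms to meet the budget.

The last two learners are efficient. Rounding $b$ up to a rational number affects only constants, and we ignore it.

## 5 Upper Bounds on Regret

**Theorem 1.** Let
$$R=4n^2H\big(S\tau+\sqrt{\iota SK\tau}\big)+3nH+2=\tilde O\big(n^2H^{3/2}S\sqrt K+n^2H^2S\big).$$
Posterior sampling has Bayesian regret at most $R$. On every indexable $M$:

- joint optimism has $\mathrm{Reg}(K,M)\le R$;
- relaxed optimism has $\mathrm{Reg}(K,M)\le \frac12H^2\sqrt n\,K+R$;
- single-arm optimism has $\mathrm{Reg}_{1/n}(K,M)\le R$.

The proof, in Appendix A, uses standard arguments. Each learner misses Problem 1 in one respect. The first has only an average guarantee, the second is inefficient, and the last two weaken the benchmark. The next section shows that some such concession is necessary.

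## 6 Scalability of Frequentist Learning

Throughout this section, $a>0$ and $\varepsilon\in(0,1)$ are arbitrary constants.

### 6.1 No efficient learner competes with Whittle's policy

**Theorem 2.** Fix a rational $\beta\in(0,1)$. Consider the Whittle-optimal bandits with discount factor $\beta$, at most 11 states per arm, and $m=n/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner satisfies
$$\mathrm{Reg}(K,M)\le n^aK^{1-\varepsilon}$$
for all $K$ and all such $M$. Under the randomized exponential time hypothesis, this remains true if the regret bound and the time per step are both multiplied by $2^{o(n)}$.

This answers Problem 1 negatively. Since $S$ and $H$ are constants, allowing an arbitrary dependence on them does not help. Since $W_M=V^*_M$ on these instances, the theorem also applies to the usual regret against the optimal policy.

The hard instances leave only two candidate kernels for each arm. Under the uniform prior on these candidates, posterior sampling has small Bayesian regret. There is no contradiction, because on a typical draw from this prior Whittle's policy does not solve the hard problem either.

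**Sketch of proof.** We build arms whose first activation earns $1/2$ and influences only much smaller rewards. At a charge near $1/2$, an isolated arm never collects these small rewards, so all initial indices equal $1/2$. In the joint system the small rewards do matter, and choosing which arms to activate first is NP-hard.

We then give the arms of an optimal set a bonus that occurs too rarely to be seen. Whittle's policy now selects exactly this set. A learner with small regret must find an equally good one without observing any bonus. The full proof is in Appendices B and C.

Neither restarts nor a large budget are needed for this phenomenon.

**Theorem 3.** Consider the average-reward problem with $m=1$ and indexable $\zeta$-ergodic arms with at most 17 states. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner has regret at most $(n/\zeta)^aT^{1-\varepsilon}$ for all $T$ and all such instances.

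The proof is in Appendix D.

### 6.2 The best additive loss is of order $\sqrt n$

**Theorem 4.** Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner satisfies
$$\mathrm{Reg}(K,M)\le (SH)^a\,n^{1/2-\varepsilon}K+(nSH)^aK^{1-\varepsilon}$$
for all $K$ and all Whittle-optimal $M$ with identical arms.

Relaxed optimism therefore has the best possible exponent of $n$ in its linear term. The proof, in Appendix E, encodes an exact cover problem in the variances of the numbers of rewarding arms. It also gives a result on planning.

**Corollary 1.** Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm that is given the model plays within $(SH)^an^{1/2-\varepsilon}$ of $V^*_M$ on all bandits with identical indexable arms.

Fluid relaxations give a gap of order $\sqrt n$ [3]. Gaussian corrections reduce it for a fixed finite-horizon model, under additional assumptions [25]. By Corollary 1, no such improvement can apply to all instances with a running time and a gap that are polynomial in $S$ and $H$.

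### 6.3 The best approximation factor is of order $n$

**Theorem 5.** Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner satisfies
$$\mathrm{Reg}_{n^{\varepsilon-1}}(K,M)\le (nSH)^aK^{1-\varepsilon}$$
for all $K$ and all indexable $M$ with $m=1$.

In the worst case, an efficient learner can thus do little better than control a single arm. The proof is in Appendix F.

## 7 Conclusion

For restless bandits, the scalability of posterior sampling depends on averaging over the prior. No efficient learner obtains the same guarantee on every instance, even when Whittle's policy is optimal. We also found the exact exponents of the additive and multiplicative losses that efficiency imposes.

These results concern bounds that hold uniformly over instances. They do not exclude bounds that depend on the separation between indices. Two cases remain open: arms with only two states, and the average-reward problem with a constant $\zeta$.

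---

Appendix A proves the upper bounds. Appendix B gives the construction shared by Theorems 2 and 4. Appendices C to F prove the four hardness theorems.

Each reduction simulates the learner on an explicit rational model and verifies the solution that it extracts. It therefore never accepts a no-instance. A polynomial expected running time and an inverse-polynomial success probability on yes-instances then suffice to give $\mathrm{NP}=\mathrm{RP}$.

## A Proof of Theorem 1

**Lemma 1.** For each of the four learners, $\mathbb E\sum_{k}(V^{\pi_k}_{M_k}-V^{\pi_k}_M)\le R-nH-1$.

*Proof.* The empirical law of $\nu$ samples on $S$ points has $\ell_1$ error at least $u$ with probability at most $2^Se^{-\nu u^2/2}$ [21]. A union bound over $2nS$ triples and $K\tau$ sample sizes gives $\mathbb P(M\notin\mathcal C_k)\le1/K$.

The optimistic learners have $M_k\in\mathcal C_k$. For posterior sampling, $M_k$ and $M$ have the same law given the history, so $\mathbb P(M_k\notin\mathcal C_k)\le1/K$. These failure events contribute at most $2nH$ in total.

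Suppose that both models are in $\mathcal C_k$, and couple the runs of $\pi_k$ in them. At each step, arm $i$ can be coupled with failure probability at most $b(\nu_k(i,X_{t,i},A_{t,i}))$. A first failure at time $t$ changes the return by at most $\beta^tnH$. Hence
$$V^{\pi_k}_{M_k}-V^{\pi_k}_M\le nH\;\mathbb E^{\pi_k}_M\sum_{t\ge0}\beta^t\sum_ib(\nu_k(i,X_{t,i},A_{t,i})).$$
The terms with $t\ge\tau$ contribute at most $2n^2H^2\beta^\tau\le1/K$. Step $t$ is played with probability $\beta^t$, so the remaining expectation is that of the sum of $b$ over the recorded steps.

The $j$th recorded visit to a triple has $\nu_k\ge j-\tau$. A triple with $J$ recorded visits thus contributes at most $2\tau+2\sqrt{2\iota J}$. Each arm has at most $2S$ triples and $K\tau$ recorded visits. By Cauchy–Schwarz it contributes at most $4S\tau+4\sqrt{\iota SK\tau}$. Summing over the arms proves the lemma. ∎

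It remains to compare $V^{\pi_k}_{M_k}$ with the benchmark. For posterior sampling, $\mathbb E V^{\pi_k}_{M_k}=\mathbb EW_{M_k}=\mathbb EW_M$. For the other learners we may assume $M\in\mathcal C_k$, at a total cost of $nH$. Joint optimism then gives $V^{\pi_k}_{M_k}\ge V^*_M\ge W_M$.

The marginals of an optimal policy of $M$ are feasible for the linear program. Its value is therefore at least $V^*_M-nH\beta^\tau\ge V_M^*-1/K$.

For relaxed optimism, the virtual arms are independent under $M_k$ and have marginals $z$. The number of activation requests has mean $m$ and variance at most $n/4$. On average, at most $(t+1)\sqrt n/2$ arms have had a request changed by time $t$. Each costs at most $1$ per step, so
$$V^{\pi_k}_{M_k}\ge V^*_M-\frac1K-\frac{\sqrt n}2\sum_{t\ge0}(t+1)\beta^t=V^*_M-\frac1K-\frac{H^2\sqrt n}2 .$$

For single-arm optimism, dropping a constraint can only increase the value of the program. The best arm carries a fraction at least $1/n$ of this value, and rewards are nonnegative. Hence $V^{\pi_k}_{M_k}\ge V^*_M/n-1/K$.

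Summing over $k$ and applying Lemma 1 gives the four bounds. ∎

## B Hiding a Solution in the Indices

A *selection problem* has $n$ items, a budget $m$ and $L$ dates. Item $i$ has a prize $c_i\in[0,1]$ and values $X_{i,1},\dots,X_{i,L}\in[0,1]$. All values are independent and finitely supported. The law of $X_{i,t}$ depends on whether item $i$ is picked. For a picked set $A$ of size $m$, define
$$F(A)=\sum_{i\in A}c_i+\sum_{t=1}^L\mathbb E\big[\text{sum of the $m$ largest of }X_{1,t},\dots,X_{n,t}\big].$$

Let $\rho=1/(4(L+1))$ and $\kappa=\rho\beta^{L+1}$. Given numbers $\eta_i\in[0,1]$, we turn item $i$ into an arm as follows.

- At time $0$ the arm is in a start state with reward $1/2$. Activating it means picking the item.
- At time $1$ an unpicked arm has reward $0$. A picked arm has reward $1$ with probability $\eta_i$, and reward $\rho\beta^Lc_i$ otherwise.
- At time $t+1$, for $1\le t\le L$, the arm has reward $\rho\beta^{L-t}X_{i,t}$.
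- The arm then stays in a sink with reward $0$.

Only the action at time $0$ affects transitions. A state stores the time, the current reward, and whether the item was picked. At the last date we drop the picked bit and identify a zero value with the sink. If $L=1$ and the item has at most six nonzero values, the arm has at most $1+3+6+1=11$ states. If the values are binary, it has at most $4L+2$ states.

Let $A^*$ maximize $F$. Let $M_0$ be the bandit with all $\eta_i=0$. Let $M^*$ be the bandit with $\eta_i=1/(4nK)$ on $A^*$ and $\eta_i=0$ elsewhere. The learner receives the same input in both.

**Lemma 2.** The bandit $M_0$ is indexable and $M^*$ is Whittle-optimal. Let $g>0$, and suppose that a learner has $\mathrm{Reg}(K,M^*)\le\kappa gK/2$. When it is run in $M_0$, with probability at least $1/4$ it opens some episode with a set $A$ such that $F(A)>F(A^*)-g$.

*Proof.* Every state other than the start has its reward as index. Let $R_t$ be the reward of the state at time $t$, and let $\mathbb E_1,\mathbb E_0$ correspond to the two initial actions. At the start state,
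$$D(\lambda)=\tfrac12-\lambda+\sum_{t=1}^{L+1}\beta^t\big(\mathbb E_1(R_t-\lambda)^+-\mathbb E_0(R_t-\lambda)^+\big).$$
If $\lambda\le\rho$, the term $t=1$ is nonnegative and every other term is at least $-\rho$. Thus $D(\lambda)\ge\frac12-(L+1)\rho>0$. If $\lambda\ge\rho$, then
$$D(\lambda)=\tfrac12-\lambda+\beta\eta_i(1-\lambda)^+,$$
which is strictly decreasing. So the arm is indexable. Its initial index is $1/2$ if $\eta_i=0$, and is larger otherwise.

From time $1$ on, it is optimal to activate the $m$ largest rewards, and Whittle's policy does so. At time $1$ only the $m$ picked arms can have positive rewards. The best value after opening with $A$ is therefore
$$\frac m2+\kappa F(A)+\beta\sum_{i\in A}\eta_i(1-\rho\beta^Lc_i).$$
In $M^*$, Whittle's policy opens with $A^*$, which maximizes both non-constant terms. Hence it is optimal.

It follows that an episode opened with $A$ has conditional expected regret at least $\kappa(F(A^*)-F(A))\ge0$. Consider the event that all $K$ openings satisfy $F(A)\le F(A^*)-g$. By the assumed regret bound, its probability in $M^*$ is at most $1/2$.

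Finally, the runs in $M_0$ and $M^*$ can be coupled to agree until a transition of probability $\eta_i$ occurs. This happens with probability at most $nK/(4nK)=1/4$. ∎

## C Proof of Theorem 2

We reduce from not-all-equal 3-SAT, which is NP-complete [18]. It asks for an assignment under which no clause has three equal literal values.

**Lemma 3.** From a formula with $C$ clauses, one can construct in polynomial time $N\le7C$ pairs of laws $(Y_i^+,Y_i^-)$ on $[0,1]$, with at most six nonzero values per pair, such that the following holds. Put $G(\sigma)=\mathbb E\max_iY_i^{\sigma_i}$ for $\sigma\in\{\pm1\}^N$, with independent variables, and let $g=1/(2400N^3)$. If the formula is satisfiable, then every $\sigma$ with $G(\sigma)>\max G-g$ contains a satisfying assignment.

*Proof.* **A linear system.** We may assume that every variable occurs. Introduce a sign for each variable $v$, each occurrence $o$ and each clause $c$.

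- For a variable $v$ with $d_v$ occurrences, impose $\sum_{o\text{ of }v}\sigma_o-d_v\sigma_v=0$. This forces $\sigma_o=\sigma_v$.
- For a clause $c$, impose $\pm\sigma_{o_1}\pm\sigma_{o_2}\pm\sigma_{o_3}+\sigma_c=0$, with the signs of its literals. A suitable $\sigma_c$ exists exactly when the three literal values are not all equal.

Write this system as $B\sigma=0$. It has $N\in[4C,7C]$ columns and $J\le N$ rows. Each column has at most two nonzero entries, and $w:=\sum_{j,i}|B_{ji}|=10C\le 5N/2$.

**The laws.** Let $q=1-1/(8w)$. For $s=\pm1$, define nonnegative integers
$$e_{3j,i}(s)=e_{3j-2,i}(s)=|B_{ji}|+sB_{ji},\qquad e_{3j-1,i}(s)=2|B_{ji}|-2sB_{ji},$$
and let $h_{l,i}(s)=\sum_{l'\ge l}e_{l',i}(s)$ for $1\le l\le 3J$. The terms in $s$ cancel over each complete triple. Therefore
$$\sum_ih_{l,i}(\sigma_i)=a_l+\delta_l,\qquad \delta_{3j}=(B\sigma)_j,\quad\delta_{3j-1}=-(B\sigma)_j,\quad\delta_{3j-2}=0,$$
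where $a_l\in[0,4w]$ does not depend on $\sigma$.

Set $v_0=0$ and $v_l=v_{l-1}+q^{-a_l}/(6J)$. Since $q^{4w}\ge1/2$, we have $v_{3J}\le1$. Define $Y_i^s$ on $\{v_0,\dots,v_{3J}\}$ by
$$\mathbb P(Y_i^s<v_l)=q^{h_{l,i}(s)}.$$
This is a valid law because $h_{l,i}(s)$ is nonincreasing in $l$. For $l\ge1$, it has an atom at $v_l$ only if $B_{ji}\neq0$ for $j=\lceil l/3\rceil$. Each pair thus has at most six nonzero values.

**The objective.** By independence,
$$G(\sigma)=\sum_l(v_l-v_{l-1})\big(1-q^{a_l+\delta_l}\big)=v_{3J}-\frac1{6J}\sum_{j=1}^J\Big(1+q^{(B\sigma)_j}+q^{-(B\sigma)_j}\Big).$$
For a nonzero integer $d$, we have $q^d+q^{-d}-2\ge(1-q)^2=1/(64w^2)$. If the system has a solution, every non-solution is therefore below the maximum by at least $1/(384Jw^2)\ge g$. ∎

*Proof of Theorem 2.* Build a selection problem with $L=1$, $m=N$, $n=2N$ and zero prizes. Item $i\le N$ has value $Y_i^+$ if picked and $Y_i^-$ otherwise. Among the other $N$ items, $N-1$ always have value $1$ and one always has value $0$.

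Then $F(A)=N-1+G(\sigma)$, where $\sigma$ records which of the first $N$ items are picked. Every $\sigma$ arises from a set of size $N$, because the last $N$ items can fill the budget.

Apply Appendix B. The arms have at most 11 states, and $\kappa=\beta^2/8$. Choose $K$ polynomial in $n$ such that $n^aK^{-\varepsilon}\le\kappa g/2$, and run the learner in $M_0$. This model is constructed from the formula alone. If the formula is satisfiable, Lemmas 2 and 3 show that some opening yields a satisfying assignment with probability at least $1/4$. Hence $\mathrm{NP}=\mathrm{RP}$.

With the additional factors $2^{o(n)}$, one can take $K=2^{o(n)}$, and the simulation takes expected time $2^{o(C)}$. The standard reduction from 3-SAT to not-all-equal 3-SAT has linear size. By the sparsification lemma [11], the randomized exponential time hypothesis excludes algorithms for 3-SAT that are subexponential in the number of clauses. This proves the second statement. ∎

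## D Proof of Theorem 3

Take the laws of Lemma 3 for a satisfiable formula. Let $\sigma^*$ maximize $G$, and let $G^*=G(\sigma^*)$. Put
$$\zeta=\frac g{12N^2},\qquad\rho=\frac\zeta8,\qquad\eta=\min\Big\{\zeta,\frac1{4NT}\Big\}.$$

**The bandits.** There are $N$ main arms and one outside arm. Independently at each step, the outside arm has reward $1/2$ with probability $1-\zeta$, and reward $0$ otherwise.

Main arm $i$ has a start state with reward $1/2$, where it begins. Its other states are pairs $(s,v)$, with a *mode* $s=\pm1$ and a reward $v$. In the start state, the action sets the mode: $+1$ if active and $-1$ if passive. In any other state the mode is kept. The next state is the start with probability $\zeta$. Otherwise it is $(s,\rho Y)$, where $s$ is the mode and $Y$ is a fresh sample of $Y_i^s$. This defines $M_0$.

The model $M^*$ differs in one respect. When arm $i$ leaves the start state with mode $\sigma_i^*$, the reward drawn is replaced by $1$ with probability $\eta$.

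We use the same state spaces in both models. A main arm has at most $1+2\cdot8=17$ states, and all arms are $\zeta$-ergodic.

**Indices in $M^*$.** Only the start states need attention. Let $f_s(\lambda)=\mathbb E(\rho Y_i^s-\lambda)^+$. The return time to the start does not depend on the actions, so
$$D(\lambda)=\tfrac12-\lambda+\frac{1-\zeta}{\zeta}\big(f_+(\lambda)-f_-(\lambda)\big)+\sigma_i^*(1-\zeta)\eta\big((1-\lambda)^+-f_{\sigma_i^*}(\lambda)\big).$$
For $\lambda\le\rho$, this is at least $\frac12-\rho-\rho/\zeta-\eta>0$. For $\lambda\ge\rho$, it equals $\frac12-\lambda+\sigma_i^*(1-\zeta)\eta(1-\lambda)^+$, which is strictly decreasing.

The arm is therefore indexable. The index of its start state lies in $(1/2,1)$ if $\sigma_i^*=1$, and in $(\rho,1/2)$ otherwise. In particular, Whittle's policy always activates an arm with the largest current reward.

**Reward per step.** Let $s_t$ be the vector of modes after the action at time $t$. At time $t+1$, with probability $p=\zeta(1-\zeta)^N\ge\zeta/2$, the outside reward is $0$ and no main arm is at its start. In $M_0$, the conditional expectation of the largest reward at time $t+1$ is thus
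$$\Psi(s_t)=\frac{1-p}2+p\rho\,G(s_t).$$
In $M^*$, it lies between $\Psi(s_t)$ and $\Psi(s_t)+N\eta$.

**Value of Whittle's policy.** Consider the last visit of arm $i$ to its start state. Suppose that at this time the outside reward is $1/2$, and no other main arm is at its start or has reward $1$. Whittle's policy then sets the mode of arm $i$ to $\sigma_i^*$.

Draw in advance the coins that govern returns to the start, the outside rewards and the replacements. Those that can violate the above condition are independent of the return times of arm $i$. At a visit after time $0$, the condition therefore fails with probability at most $\zeta+(N-1)(\zeta+\eta)\le2N\zeta$. Hence
$$\limsup_{t\to\infty}\mathbb P(s_t\ne\sigma^*)\le2N^2\zeta=g/6 .$$
Since $G$ takes values in $[0,1]$, the average reward of Whittle's policy is at least $(1-p)/2+p\rho(G^*-g/6)$.

**The reduction.** Suppose that in $M^*$, with probability at least $1/2$, all mode vectors produced by the learner satisfy $G(s_t)\le G^*-g$. Bound the reward of the first step by $1$, and use $N\eta T\le1/4$. The regret is then at least
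$$(T-1)\,p\rho\,(g/2-g/6)-2 .$$
Both $1/\zeta$ and $1/(p\rho g)$ are polynomial in $N$. For a suitable polynomial $T$, this exceeds $(n/\zeta)^aT^{1-\varepsilon}$.

A learner with the stated guarantee therefore produces a satisfying assignment with probability at least $1/2$ in $M^*$. The runs in $M_0$ and $M^*$ can be coupled to agree with probability at least $1-NT\eta\ge3/4$. Simulating $M_0$ thus succeeds with probability at least $1/4$. ∎

## E Proofs of Theorem 4 and Corollary 1

Let $\varphi(y,z)=\mathbb E|U-U'|$, where $U\sim\mathrm{Bin}(y,\frac12)$ and $U'\sim\mathrm{Bin}(z,\frac12)$ are independent. Let $\omega_y=\binom{2y}{y}4^{-y}$.

**Lemma 4.** For all $y,z\ge0$, we have $\varphi(y,z)\ge\varphi(y,y)=y\omega_y$. For $Y\ge1$ and $0\le y\le Y$,
$$\omega_y-\omega_Y\ge\frac{Y-y}{4Y^{3/2}} .$$

*Proof.* The variable $U-U'+z$ has law $\mathrm{Bin}(y+z,\frac12)$. Adding one coin to $U'$ gives
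$$\varphi(y,z+1)-\varphi(y,z)=\mathbb P(U\le U')-\tfrac12=\mathbb P\big(\mathrm{Bin}(y+z,\tfrac12)\le z\big)-\tfrac12 .$$
By symmetry of the binomial law, this is nonpositive for $z\le y-1$ and nonnegative for $z\ge y$. So $z=y$ is a minimizer. The identity $\mathbb E|\mathrm{Bin}(2y,\frac12)-y|=y\omega_y$ is de Moivre's formula [4].

For the second claim, $\omega_i-\omega_{i+1}=\omega_i/(2i+2)\ge\omega_Y/(2Y)$ for $i<Y$. Sum over $y\le i<Y$ and use $\omega_Y\ge1/(2\sqrt Y)$. ∎

**The selection problem.** We reduce from exact cover by 3-sets, which is NP-complete [5]. There are $3q$ elements and $k\ge q$ triples $C_1,\dots,C_k$. Create one date for each element and one for each triple, so that $L=3q+k\le4k$.

Let $N$ be an integer to be chosen, and let $m=6qN$. The item types are listed below. Values that are not specified are $0$, and a "coin" is a fair Bernoulli variable.

| Type | Copies | Prize | If picked | If not picked |
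|---|---|---|---|---|
| $(e,j)$, for $e\in C_j$ | $N$ | $0$ | $1$ at date $e$, a coin at date $j$ | all values $0$ |
| $j$ | $3N$ | $1$ | a coin at date $j$ | $1$ at date $j$ |
| first filler | $m-3N$ | $3/4$ | $1$ at all dates | the same |
| second filler | $2N$ | $3/4$ | $1$ at all element dates | the same |

There are $n\le12kN$ items. For a picked set $A$, define the following counts:

- $u_e$ is the number of picked items of types $(e,\cdot)$;
- $y_j\le3N$ is the number of picked items of types $(\cdot,j)$;
- $z_j$ is the number of picked items of type $j$.

**Lemma 5.** Suppose that an exact cover exists. Then $F$ has a maximizer that is a union of types. Moreover, if $F(A)>\max F-\sqrt N/(200k)$, then $\{j:y_j>2N\}$ is an exact cover.

*Proof.* Let $Z_t$ be the number of values equal to $1$ at date $t$. The sum of the $m$ largest values is
$$\min(Z_t,m)=\tfrac12\big(Z_t+m-|Z_t-m|\big).$$
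Picking an item changes $\sum_t\mathbb EZ_t$ by $3/2$, $-1/2$ or $0$, according to whether it has type $(e,j)$, type $j$ or is a filler. In each case, its prize plus half of this change equals $3/4$. Since $|A|=m$, we obtain $F(A)=\text{const}-\Phi(A)/2$, where
$$\Phi(A)=\sum_t\mathbb E|Z_t-m|=\sum_e|u_e-N|+\sum_j\varphi(y_j,z_j).$$

Let $\omega=\omega_{3N}\le1/2$. Lemma 4 and the identity $\sum_jy_j=\sum_eu_e$ give
$$\begin{aligned}\Phi(A)&\ge\sum_e\big(|u_e-N|+\omega u_e\big)+\sum_jy_j(\omega_{y_j}-\omega)\\&\ge3qN\omega+\frac12\sum_e|u_e-N|+\sum_j\frac{y_j(3N-y_j)}{4(3N)^{3/2}} .\end{aligned}$$
Given an exact cover, pick all items of types $(e,j)$ and $j$ for each triple $j$ in the cover. This set has size $m$ and satisfies $\Phi=3qN\omega$. It is therefore optimal.

Now suppose that $\Phi(A)<3qN\omega+\sqrt N/(100k)$. Then $|u_e-N|<N/10$ for every $e$. Also, no $y_j$ lies in $[N/(10k),\,3N-N/(10k)]$, since its term in the last sum would be at least
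$$\frac{0.29\,N^2/k}{4(3N)^{3/2}}>\frac{\sqrt N}{100k}.$$

Call $j$ heavy if $y_j>2N$. If $j$ is heavy, each of its three types $(e,j)$ has more than $0.9N$ picked items. If it is not, then $y_j<N/(10k)$. An element in two heavy triples would have $u_e>1.8N$, and an element in none would have $u_e<N/10$. The heavy triples thus form an exact cover. ∎

*Proof of Theorem 4.* Apply Appendix B with $\beta=1-1/(L+1)$ and with the maximizer of Lemma 5. Items of the same type give the same arm, in both $M_0$ and $M^*$. Taking the disjoint union of the state spaces of the $4k+2$ types makes all arms identical.

We have $S=O(k^2)$, $H=O(k)$ and $\kappa\ge1/(16(L+1))$. With $g=\sqrt N/(200k)$, it follows that
$$\kappa g\ge c\,\sqrt n/k^{5/2}$$
for an absolute constant $c>0$.

Neither $S$ nor $H$ depends on $N$, and $n\ge N$. We can therefore choose $N$ polynomial in $k$ so that $(SH)^an^{1/2-\varepsilon}\le\kappa g/4$. We then choose $K$ polynomial in $k$ so that $(nSH)^aK^{-\varepsilon}\le\kappa g/4$. The assumed regret is at most $\kappa gK/2$. By Lemmas 2 and 5, simulating $M_0$ finds an exact cover with probability at least $1/4$ whenever one exists. ∎

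*Proof of Corollary 1.* Give the algorithm the model $M_0$ above. Its loss is at most $\kappa g/4$, while any opening with $F(A)\le\max F-g$ loses at least $\kappa g$. If an exact cover exists, the first action of the algorithm therefore reveals one with probability at least $3/4$. ∎

## F Proof of Theorem 5

For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $n$-vertex graphs with an independent set of size at least $n^{1-\delta}$ from those with none larger than $n^\delta$ [9,26]. We take $\delta=\varepsilon/3$.

**The bandits.** Let the graph have $E$ edges. Put $d=E+2$, $L=E+nd$ and $\beta=1-1/(2L)$, so that $\beta^L\ge1/2$. Assign the times $0,\dots,E-1$ to the edges. Divide the next $nd$ times into one block of length $d$ for each vertex.

There is one arm for each vertex $v$, and $m=1$. The arm is either alive, in which case its state is the current time, or dead. It starts alive, and the dead state is absorbing with reward $0$.

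- A live arm has reward $1/2$ at the times of its incident edges and throughout its own block. It has reward $0$ at the other times before $L$.
- If it is passive at the time of an incident edge, it dies.
- At time $L$, a surviving arm is in a state with reward $1$ with probability $\eta_v$, and is dead otherwise. After time $L$ it is dead.

Thus $S\le L+2$ and $H=2L$. Let $I^*$ be a maximum independent set. In $M_0$, all $\eta_v$ are $0$. In $M^*$, we set $\eta_v=1/(n^2K)$ on $I^*$ and $\eta_v=0$ elsewhere.

**Indices.** The action affects the transition only at the time of an incident edge. There,
$$D(\lambda)=\tfrac12-\lambda+\beta\big(U_\lambda(\text{next live state})-U_\lambda(\text{dead})\big),$$
where $U_\lambda$ is the optimal value of the arm under the charge $\lambda$.

The difference in parentheses is nonnegative, because rewards are nonnegative. Hence $D(\lambda)>0$ for $\lambda<1/2$. For $\lambda\ge1/2$, the dead state has value $0$ and the live value is nonincreasing in $\lambda$, so $D$ is strictly decreasing. At $\lambda=1/2$, the live value is positive exactly when $\eta_v>0$.

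The arm is therefore indexable. At an incident edge, its index is $1/2$ if $\eta_v=0$ and is larger otherwise.

**Values.** In $M^*$, each edge has at most one endpoint in $I^*$, and Whittle's policy activates that endpoint. All arms of $I^*$ survive and are activated throughout their blocks. Hence $W_{M^*}\ge d\,|I^*|/4$.

For any learner, let $I_k$ be the set of arms alive after the edge times of episode $k$. Set $I_k=\emptyset$ if the episode ends earlier. This set is independent, because at most one endpoint survives each edge. The reward of the episode is at most
$$E/2+d\,|I_k|/2+1=d\,(|I_k|+1)/2 .$$

**The reduction.** Choose $K$ polynomial in $n$ such that $(nSH)^aK^{1-\varepsilon}\le K$. The assumed guarantee gives
$$\mathbb E_{M^*}\max_k|I_k|\ge n^{\varepsilon-1}|I^*|/2-2 .$$
The runs in $M_0$ and $M^*$ can be coupled to differ with probability at most $1/n$. Passing to $M_0$ thus lowers this expectation by at most $1$.

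If $|I^*|\ge n^{1-\delta}$ and $n$ is large enough, we get
$$\mathbb E_{M_0}\max_k|I_k|\ge n^{2\delta}/2-3\ge n^\delta+1 .$$
Since $|I_k|\le n$, simulating $M_0$ produces an independent set larger than $n^\delta$ with probability at least $1/n$. This decides the gap problem with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. ∎
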